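# Sharp thresholds and constants in the law of the iterated logarithm under a condition on covariances of products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doukhan and Neumann [Stochastic Process. Appl. 117 (2007) 878–903] proved the upper half of the law of the iterated logarithm for stationary sequences whose covariances of products decay at a stretched exponential rate in the time gap $r$. We determine how far this rate can be relaxed. For centred stationary sequences with positive asymptotic variance, and with constants growing at most like a power of the factorial of the number of factors, the critical rates are $r^{-c\log\log r}$. The upper half of the law holds throughout this class if and only if $c\ge1/2$, and the lower half if and only if $c\ge1$. For every $c>0$ we find the infimum and the supremum of the normalized upper limit. Both are approached by sequences with values $\pm1$.

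*MSC:* 60F15; 60G10; 60E15

*Keywords:* Cumulants; Hermite polynomials; Law of the iterated logarithm; Weak dependence

## 1. Introduction

Moment and cumulant methods use little information about a time series. They require only that a product of past observations be nearly uncorrelated with a product of future ones. Doukhan and Louhichi [7] based moment inequalities on this property. Doukhan and Neumann [8] derived from it a Bernstein-type inequality with the exact variance, and deduced the upper half of the law of the iterated logarithm (LIL) under a stretched exponential rate of decay. They did not treat the lower half, or ask which rate is needed.

More is known when the dependence condition permits a coupling with independent variables. For bounded sequences, Rio [13] proved the LIL under summability of the strong mixing coefficients. Dedecker and Prieur [5] treated $\tau$-dependent sequences, and Merlevède, Peligrad and Rio [10] obtained sharp exponents in tail bounds for both classes. There is also a classical theory for multiplicative and weakly multiplicative systems, in which mixed moments are themselves required to be small; see Berkes [3] and Móricz [12]. These results do not cover the class considered in [8], for which we know of no necessary condition for the LIL.

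We show that the critical rates for this class are $r^{-c\log\log r}$, so that no polynomial rate suffices. The two halves of the LIL have different thresholds: $c=1/2$ for the upper half and $c=1$ for the lower half. Below these thresholds, the normalized upper limit still lies between two explicit positive constants. Our main contribution is a pair of constructions showing that neither constant can be improved, even for stationary sequences of signs.

The closest earlier examples concern limited independence. Bradley and Pruss [4] constructed stationary $N$-tuplewise independent sequences that violate the central limit theorem. Benjamini, Gurel-Gurevich and Peled [2] applied the classical moment problem to $k$-wise independent bits. Derksen, Ivanov, Lee and Viola [6] showed that, for the tails of a single sum of $n$ signs, a bias of order $n^{-k}$ gives no more than independence of order $O(k)$. To violate the lower half of the LIL, we have to solve a moment problem for the sums over all intervals simultaneously.

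The main theorems are stated in the next section. Section 3 relates the covariance condition to Gaussian moments of finite order and presents two extremal random vectors. Section 4 gives necessary and sufficient conditions for the LIL, and Section 5 constructs the stationary examples. The proofs are collected in Section 6.

## 2. Bounds in the law of the iterated logarithm and their sharpness

Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary real sequence with mean zero. We write $S_n=X_1+\cdots+X_n$, and $S_n(W)$ for the partial sums of any other sequence $W$. Throughout, $L_n=\log\log n$, $Z\sim\mathcal N(0,1)$, and $(\rho(r))_{r\ge0}$ is positive and nonincreasing.

We say that $X\in\mathcal C(\rho)$ if there are $M<\infty$ and $\nu\ge0$ such that, for all $u,v\ge1$ and $s_1\le\cdots\le s_u\le t_1\le\cdots\le t_v$,

$$|\operatorname{cov}(X_{s_1}\cdots X_{s_u},X_{t_1}\cdots X_{t_v})|\le M^{u+v}((u+v)!)^\nu\rho(t_1-s_u),\tag{1}$$

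and $\mathbb E|X_0|^k\le M^k(k!)^\nu$ for all $k\ge1$. These are conditions (1) and (3) of [8], whose additional factor $K^2\Psi(u,v)$ can be absorbed by enlarging $M$.

The subclass $\mathcal S(\rho)$ consists of the sequences with values $\pm1$ for which the left-hand side of (1) is at most $C\rho(t_1-s_u)$, with $C$ independent of $u$ and $v$. When the covariances are summable, we put $\sigma^2=\sum_{t\in\mathbb Z}\mathbb EX_0X_t$.

The rate of decay is measured by

$$c_*(\rho)=\liminf_{r\to\infty}\frac{\log(1/\rho(r))}{\log r\,\log\log r},\qquad c^*(\rho)=\limsup_{r\to\infty}\frac{\log(1/\rho(r))}{\log r\,\log\log r}.$$

The function $\Theta(\varphi)=1+2\varphi+e^{-2\varphi}$ increases from $2$ to $\infty$ on $[0,\infty)$. For $0<c\le1/2$, let $\varphi_c$ solve $\Theta(\varphi_c)=1/c$. Define the continuous functions

$$\Lambda_-(c)=\sqrt{c\wedge1},\qquad \Lambda_+(c)=\begin{cases}\sqrt{2c}\,\cosh\varphi_c,&0<c<1/2,\\ 1,&c\ge1/2.\end{cases}$$

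**Theorem 1.** *Suppose that $X\in\mathcal C(\rho)$ and $c_*(\rho)\ge c>0$. Then, almost surely,*

$$\sigma\Lambda_-(c)\le\limsup_{n\to\infty}\frac{S_n}{\sqrt{2nL_n}}\le\limsup_{n\to\infty}\frac{|S_n|}{\sqrt{2nL_n}}\le\sigma\Lambda_+(c).\tag{2}$$

**Remark 2.** (i) Since $2\cosh^2\varphi-\Theta(\varphi)=\sinh2\varphi-2\varphi$, we have $\Lambda_+(c)>1$ for $c<1/2$.

(ii) As $c\to0$, $\Lambda_+(c)^2\sim(c/2)e^{1/c-1}$. For $c=1/4$, the two constants are $1/2$ and approximately $1.62$.

The second theorem shows that both constants are optimal.

**Theorem 3.** (i) *Suppose that $0<c<1/2$ and $c_*(\rho)\le c$. For every $\Lambda<\Lambda_+(c)$ there is $X\in\mathcal S(\rho)$, with summable covariances and $\sigma>0$, such that*

$$\limsup_{n\to\infty}\frac{S_n}{\sigma\sqrt{2nL_n}}\ge\Lambda\quad\text{a.s.}$$

(ii) *Suppose that $0<c<1$ and $c^*(\rho)\le c$. For every $\Lambda>\Lambda_-(c)$ there is $X\in\mathcal S(\rho)$, with summable covariances and $\sigma>0$, such that*

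$$\limsup_{n\to\infty}\frac{|S_n|}{\sigma\sqrt{2nL_n}}\le\Lambda\quad\text{a.s.}$$

**Remark 4.** (i) In the remaining ranges of $c$, the corresponding constant equals $1$ and is attained by independent signs. Below the thresholds, we do not claim that the extreme values are attained.

(ii) The sequences we construct satisfy the central limit theorem with convergence of all moments, by Lemma 5 and Proposition 11.

(iii) Theorem 3 concerns condition (1). It makes no assertion about the stronger conditions of [7,8] that involve all bounded Lipschitz functions.

## 3. Gaussian moments of finite order

The covariance condition determines about $2cL_n$ moments of $S_n$.

**Lemma 5.** *Suppose that $X\in\mathcal C(\rho)$ and $0<c'<c_*(\rho)$. For all large $n$ and all integers $0\le p\le2c'L_n$,*

$$\big|\mathbb E(S_n/\sqrt n)^p-\sigma^p\mathbb EZ^p\big|\le n^{-1/4}.$$

Let $H_0,H_1,\ldots$ be the orthonormal Hermite polynomials for the law of $Z$. We use three classical facts:

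$$zH_i(z)=\sqrt{i+1}\,H_{i+1}(z)+\sqrt i\,H_{i-1}(z),\tag{3}$$

$$|H_i(z)|\le e^{z^2/4},\tag{4}$$

$$m^{-1}\log H_m(x)^2\to\Theta(\varphi)\quad\text{for }x=2\sqrt m\cosh\varphi,\ \varphi>0\text{ fixed},\ m\to\infty.\tag{5}$$

For (4), see Indritz [9]. Relation (5) is the logarithmic form of the Plancherel–Rotach formula [16, Theorem 8.22.9].

By induction from (3), the absolute values of the coefficients of $H_i$ sum to at most $2^i$, and $0<H_0(x)\le\cdots\le H_m(x)$ for $x\ge2\sqrt m$. Since $H_m$ has only real zeros, the even function $H_m^2$ increases on $[2\sqrt m,\infty)$.

**Definition 6.** A family of random variables is *$m$-white* if its joint moments of total degree at most $2m$ are those of independent $\mathcal N(0,1)$ variables. An *$m$-block of length $T$ with constant $A\ge1$* is an $m$-white vector $w=(w_0,\ldots,w_{T-1})$ that has the same law as $-w$ and satisfies $\|w_t\|_p\le A\sqrt p$ for all $t$ and $p\ge1$.

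Being $m$-white is preserved by orthogonal maps, by mixtures, and by joining independent families. Our first block has unusually large partial sums, as seen from a typical starting point.

**Proposition 7.** *Let $\varphi>0$, let $m\ge1$ and $D\ge2$ be integers, and let $T$ be a power of $D$. Put $x=2\sqrt m\cosh\varphi$ and $\varpi=((m+1)H_m(x)^2)^{-1}$. There is an $m$-block $w$ of length $T$, with constant $1+12\cosh\varphi$, that has the following property.*

*Let $s$ be uniform on $\{0,\ldots,T-1\}$ and independent of $w$. Let $1\le N<N'\le T/D$, and let $b$ be the number of powers of $D^2$ in $[2N,N']$. With probability at least $\frac14(1-e^{-b\varpi/D^2})$, there is $n\in[N,N']$ such that $s+n\le T$ and*

$$w_s+\cdots+w_{s+n-1}\ge(1-1/D)\,x\sqrt n.$$

The second block has, with high probability, no large partial sum anywhere, however long the block is.

**Proposition 8.** *For every $\eta>0$ there is $m_0$ such that, for all $m\ge m_0$ and every power $T$ of two, there is an $m$-block $w$ of length $T$ with constant $4$ satisfying*

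$$\mathbb P\Big(\Big|\sum_{t\in I}w_t\Big|\le(1+\eta)\sqrt{2m|I|}\ \text{ for all intervals }I\subset[0,T)\Big)\ge1-m^{-2}.\tag{6}$$

**Remark 9.** The two thresholds have an informal explanation. Moments up to order $2m$ give Gaussian upper tail bounds up to the level $2\sqrt m$. By (6), they force some normalized sum to exceed a given level, with probability near one, only up to about $\sqrt{2m}$. With $m=cL_n$, these levels equal $\sqrt{2L_n}$ at $c=1/2$ and $c=1$, respectively.

## 4. Applications

Theorems 1 and 3, together with Remark 2(i), give the following criteria.

**Corollary 10.** *Let $\rho$ be summable.*

(i) *The bound $\limsup|S_n|/\sqrt{2nL_n}\le\sigma$ a.s. holds for every $X\in\mathcal C(\rho)$ if and only if $c_*(\rho)\ge1/2$.*

(ii) *Assume that $c_*(\rho)=c^*(\rho)$. The bound $\limsup S_n/\sqrt{2nL_n}\ge\sigma$ a.s. holds for every $X\in\mathcal C(\rho)$ if and only if $c_*(\rho)\ge1$. In that case equality holds.*

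*Both statements remain true with $\mathcal S(\rho)$ in place of $\mathcal C(\rho)$.*

The bound in (i) is the conclusion of [8, Section 4.1]. The assumption made there is $\sum_s(s+1)^k\rho(s)\le C^{k+1}(k!)^\mu$ for all $k$. Taking $k=\lfloor\log r\rfloor$ shows that this implies $c_*(\rho)=\infty$, so the full LIL holds under the hypotheses of [8].

At the other extreme, let $\rho(r)=(r+1)^{-a}$ with any $a>1$. Theorem 3 then applies with every small $c$, and the normalized upper limit can be arbitrarily large or arbitrarily small.

## 5. Examples

We now combine blocks into one stationary sequence of signs. Fix $\kappa>0$ and $\delta\in(0,1)$, and put $\kappa_0=\kappa(1-\delta)/(1+2\delta)$.

Let $16\le N_1<N_2<\cdots$ be powers of two with $N_{j+1}\ge N_j'$, where $N_j'$ is the least power of two not below $N_j^{1+\delta}$. Set

$$m_j=\lceil\kappa L_{N_j}\rceil,\qquad r_j=N_j^{1+2\delta},\qquad\epsilon_j=N_j^{-(1-\delta)m_j}.$$

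Then

$$L_{N_j}\ge j\log(1+\delta),\qquad\log(1/\epsilon_j)\sim\kappa_0\log r_j\,\log\log r_j.\tag{7}$$

Suppose that, for each large $j$, we are given an $m_j$-block of length $T_j\in[2^jN_j',4^jN_j']$, with a constant $A$ that does not depend on $j$.

**From a block to a stationary noise.** Write $T=T_j$ and $Q=2^j$. Mark the integers independently with probability $1/(QT)$. For each mark $\tau$ and $0\le i<Q^2$, select the interval $[\tau+iT,\tau+(i+1)T)$ if $(\tau,\tau+(i+1)T)$ contains no mark. The selected intervals are disjoint.

Attach to every integer an independent copy of the block and an independent $\mathcal N(0,1)$ variable. Fill each selected interval with the copy attached to its left endpoint, and fill the remaining sites with their normal variables.

The resulting sequence $W^{(j)}$ is stationary, symmetric and $m_j$-white, and $\|W^{(j)}_t\|_p\le A\sqrt p$. The variable $W^{(j)}_t$ depends only on the data attached to $(t-Q^2T,t+T)$. Hence past and future are independent across a gap of $2Q^2T$.

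The site $1$ is covered if $(1-Q^2T,1]$ contains a mark and $(1,1+T)$ contains none. Therefore

$$\mathbb P(1\text{ lies in a selected interval})\ge1-e^{-Q}-Q^{-1}\ge1-2^{1-j}.\tag{8}$$

Given that $1$ is covered, its position in its interval is uniform, by stationarity, and is independent of the block placed there.

**Superposition of the scales.** Let $a_N(t)=(N-|t|)_+/N^2$. Its Fourier transform satisfies $0\le\hat a_N\le1$ and $\hat a_{2N}(\lambda)=\hat a_N(\lambda)\cos^2(N\lambda/2)$. Thus $b_j=a_{N_j}-a_{N_j'}$ satisfies

$$\hat b_j\ge0,\qquad\sum_j\hat b_j\le1,\qquad\|b_j\|_1\le2,\qquad\|b_j\|_2^2\le1/N_j.$$

We normalize spectral densities so that white noise has density $1$. Given $j_0$, let $G$ be a centred stationary Gaussian sequence with spectral density $1-\sum_{j\ge j_0}\hat b_j^2$. With $G$ and all the $W^{(j)}$ independent, put

$$\xi=G+\sum_{j\ge j_0}b_j*W^{(j)}.$$

**Passage to signs.** Given an integer $\ell\ge1$, let $U_t=\ell^{-3/4}(\xi_t+\cdots+\xi_{t+\ell-1})$. Conditionally on all preceding variables, let the $X_t$ be independent signs with means $\frac13\sin U_t$. The sequence $X$ is stationary, and it is centred by symmetry.

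**Proposition 11.** *For every $\eta\in(0,1)$, the integers $\ell$ and $j_0$ can be chosen so that the following statements hold.*

(a) *Let $J(r)=\min\{j\ge j_0:r_j\ge r\}$ and $\tilde\rho(r)=\epsilon_{J(r)}$. Then $X\in\mathcal S(\tilde\rho)$ and $c_*(\tilde\rho)\ge\kappa_0$.*

(b) *With $\alpha=\ell^{1/4}/3$, we have $|\sigma/\alpha-1|\le\eta$ and*

$$\limsup_{j\to\infty}\ \max_{N_j\le n\le N_j'}\frac{|S_n/\alpha-S_n(W^{(j)})|}{\sqrt{2nL_n}}\le\eta\quad\text{a.s.}$$

## 6. Proofs

We use twice the standard dyadic bound

$$\Big\|\max_{n\le2^q}|S_n(W)|\Big\|_p\le\sum_{i=0}^q2^{(q-i)/p}\|S_{2^i}(W)\|_p,\tag{9}$$

valid for any stationary $W$. It follows by splitting $[1,n]$ into dyadic intervals of distinct lengths.

### 6.1. Proofs of the main theorems

**Proof of Theorem 1.** Every polynomial to which we apply Lemma 5 has coefficients whose absolute values sum to $(\log n)^{O(1)}$. Its expectation therefore differs from the Gaussian one by $o(1)$.

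*Upper bound.* Fix $0<c'<c\wedge\frac12$, $\varphi>\varphi_{c'}$ and $\eta\in(0,1/4)$. Put $m=\lfloor c'L_n\rfloor$ and $x=2\sqrt m\cosh\varphi$. If $\sigma>0$, Lemma 5 and (5) give

$$\mathbb P(|S_n|\ge\sigma x\sqrt n)\le\frac{\mathbb EH_m(S_n/(\sigma\sqrt n))^2}{H_m(x)^2}=(\log n)^{-c'\Theta(\varphi)+o(1)},$$

where $c'\Theta(\varphi)>1$. If $\sigma=0$, Lemma 5 gives $\mathbb P(|S_n|\ge\sqrt n)\le n^{-1/4}$. In both cases, the Borel–Cantelli lemma along $n_i=\lfloor(1+\eta)^i\rfloor$ yields

$$\limsup_{i\to\infty}\frac{|S_{n_i}|}{\sqrt{2n_iL_{n_i}}}\le\sigma\sqrt{2c'}\cosh\varphi\quad\text{a.s.}\tag{10}$$

To fill the gaps, let $n=n_i$ be large, put $p=2\lfloor c'L_n/2\rfloor$, and choose $q$ with $n_{i+1}-n_i\le2^q\le4\eta n$. For $n^{1/4}\le k\le n$, Lemma 5 gives $\|S_k\|_p\le(\sigma+1)\sqrt{pk}$. For smaller $k$, we use $\|S_k\|_p\le n^{1/4}Mp^\nu$. By (9),

$$\Big\|\max_{k\le2^q}|S_{n+k}-S_n|\Big\|_p\le C\sqrt{\eta nL_n}$$

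for large $n$, with $C$ independent of $\eta$. By Markov's inequality, the maximum exceeds $e^{3/c'}C\sqrt{\eta nL_n}$ with probability at most $(\log n)^{-2}$. This is summable in $i$. Combining it with (10), and letting $\eta\downarrow0$, $\varphi\downarrow\varphi_{c'}$ and $c'\uparrow c\wedge\frac12$, proves the last inequality in (2).

*Lower bound.* The case $\sigma=0$ follows from the upper bound, so we may assume $\sigma=1$. Fix $0<\lambda<\Lambda_-(c)$, an integer $D\ge3$, and $\eta>0$ so small that

$$\lambda^2(1+\eta)^2<1,\qquad\lambda^2<c(1-\eta).$$

For large $N$, put $k=\lfloor\lambda^2L_N/2\rfloor$, $d=\lfloor\sqrt k\rfloor$, $x=2\sqrt k$, and

$$P=d^{-1/2}\sum_{k-d<i\le k}H_i.$$

By (3), the Hermite expansion of $d^{1/2}(z-x)P(z)$ has at most four boundary coefficients, each $O(\sqrt k)$. Its other nonzero coefficients number at most $d$ and have the form $\sqrt i+\sqrt{i+1}-2\sqrt k=O(1)$. Hence

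$$\mathbb EP(Z)^2=1,\qquad\mathbb E(Z-x)^2P(Z)^2=O(\sqrt k)=o(x^2).\tag{11}$$

Let $\mathcal I=\{i:N^{1-\eta}\le D^i\le N/D\}$, so that $|\mathcal I|\asymp\log N$. For $i\in\mathcal I$, set

$$V_i=\frac{S_{D^{i+1}}-S_{2D^i}}{\sqrt{(D-2)D^i}},\qquad Y_i=P(V_i)^2\,\mathbf 1\{|V_i-x|\le\eta x\}.$$

Lemma 5 transfers (11) to $V_i$ with error $o(1)$, uniformly in $i$. Thus $\mathbb EY_i=1+o(1)$.

For $i\ne i'$, the two sums are separated by at least $N^{1-\eta}$. Expanding the powers and using (1), we obtain for $a,b\le2k$ and large $N$ that

$$|\operatorname{cov}(V_i^a,V_{i'}^b)|\le N^{2k+o(1)}\rho(\lceil N^{1-\eta}\rceil)\le N^{(\lambda^2-c(1-\eta)+o(1))L_N}\le N^{-1}.$$

Consequently $\mathbb EY_iY_{i'}\le\mathbb EP(V_i)^2P(V_{i'})^2=1+o(1)$.

For the diagonal terms, (4) gives

$$Y_i\le d\,e^{(1+\eta)^2x^2/2}\le d(\log N)^{\lambda^2(1+\eta)^2}=o(|\mathcal I|),$$

so $\mathbb EY_i^2=o(|\mathcal I|)$. By the Cauchy–Schwarz inequality,

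$$\mathbb P\Big(\sum_iY_i>0\Big)\ge\frac{(\mathbb E\sum_iY_i)^2}{\mathbb E(\sum_iY_i)^2}\to1.$$

Almost surely, this event occurs for infinitely many $N$. Therefore $\limsup_iV_i/\sqrt{2L_{D^{i+1}}}\ge(1-\eta)\lambda$. Applying the upper bound to $S_{2D^i}$, we conclude that

$$\limsup_{n\to\infty}\frac{S_n}{\sqrt{2nL_n}}\ge(1-\eta)\lambda\sqrt{1-2/D}-\Lambda_+(c)\sqrt{2/D}\quad\text{a.s.}$$

Let $D\to\infty$, $\eta\downarrow0$ and $\lambda\uparrow\Lambda_-(c)$. □

**Proof of Theorem 3.** (i) Choose $\kappa\in(c,1/2)$, $\varphi\in(0,\varphi_\kappa)$ and $D$ so that

$$\Lambda':=(1-1/D)\sqrt{2\kappa}\cosh\varphi>\Lambda.$$

Choose $\delta$ and $c_1$ with $c<c_1<\kappa_0$. There are arbitrarily large integers $r$ with $\rho(r)\ge r^{-c_1L_r}$. Take a sequence $r_j'$ of them, and let $N_j$ be the largest power of two with $N_j^{1+2\delta}\le r_j'$. If $r_j'$ grows fast enough, the $N_j$ meet the requirements of Section 5.

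By (7), $\epsilon_j\le\rho(r_j')$ for large $j$. Since $r\le r'_{J(r)}$, it follows that $\tilde\rho(r)\le\rho(r)$ for large $r$. Hence $\mathcal S(\tilde\rho)\subset\mathcal S(\rho)$.

For large $j$, take a power $T_j$ of $D$ in $[2^jN_j',4^jN_j']$. Use the block of Proposition 7 with $m=m_j$, $N=N_j$ and $N'=N_j'$. Then $b\asymp\log N_j$, while (5) gives $\varpi=(\log N_j)^{-\kappa\Theta(\varphi)+o(1)}$. Since $\kappa\Theta(\varphi)<1$, we have $b\varpi\to\infty$. In view of (8), the events

$$\Big\{\max_{N_j\le n\le N_j'}S_n(W^{(j)})/\sqrt n\ge2(1-1/D)\sqrt{m_j}\cosh\varphi\Big\}$$

have probability at least $1/5$ for large $j$. They are independent, so almost surely infinitely many occur.

On $[N_j,N_j']$ we have $m_j\sim\kappa L_n$. Proposition 11 shows that the upper limit in (i) is at least $(\Lambda'-\eta)/(1+\eta)$, which exceeds $\Lambda$ for small $\eta$.

(ii) Choose $\kappa\in(c,\Lambda^2)$ and $\delta$ with $\kappa_0>c$. Take $N_1=16$, $N_{j+1}=N_j'$ and $T_j=2^jN_j'$, and use the blocks of Proposition 8. Since $c_*(\tilde\rho)\ge\kappa_0>c^*(\rho)$, we again have $X\in\mathcal S(\rho)$.

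By (6) and (8), outside an event of probability at most $3\cdot2^{-j}+m_j^{-2}$, the interval $[1,N_j']$ lies in one selected interval and

$$|S_n(W^{(j)})|\le(1+\eta)\sqrt{2m_jn}\quad\text{for all }n\le N_j'.$$

The exceptional probabilities are summable by (7), and the intervals $[N_j,N_j']$ cover all large $n$. By Proposition 11, the upper limit in (ii) is at most $((1+\eta)\sqrt\kappa+\eta)/(1-\eta)$. This is below $\Lambda$ for small $\eta$. □

### 6.2. Proofs of the auxiliary results

**Proof of Lemma 5.** We first derive a crude form of [8, Lemma 14]. Put $C_k=M^k(k!)^\nu$, so that $C_kC_{k'}\le C_{k+k'}$.

Let $r$ be the largest gap in $t_1\le\cdots\le t_k$. The joint cumulant of $X_{t_1},\ldots,X_{t_k}$ would vanish if the groups on the two sides of this gap were independent. Making them independent changes a mixed moment of order $i$ by at most $C_i\rho(r)$. By the moment–cumulant formula, the cumulant is therefore at most $\sum_\pi|\pi|!\,C_k\rho(r)\le k^kC_k\rho(r)$ in absolute value, where $\pi$ runs over set partitions. Summing over indices bounds the $k$th cumulant of $S_n$:

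$$|\Gamma_k(S_n)|\le k^{2k+1}C_k\,n\sum_{r<n}(r+1)^{k-2}\rho(r).$$

Let $3\le k\le2c'L_n$. Then $k^{2k+1}C_k\le n^{o(1)}$. The terms with $r+1\le n^{1/10}$ contribute at most $\rho(0)n^{(k-1)/10}$ to the sum. For the others, $L_r=L_n+O(1)$, so $\rho(r)\le(r+1)^{-k/2-10}$ for large $n$. They contribute $O(n^{k/2-2})$. Thus

$$|\Gamma_k(S_n/\sqrt n)|\le n^{-3/10+o(1)}$$

uniformly in $k$. Moreover, $\Gamma_2(S_n/\sqrt n)=\sigma^2+O(1/n)$. The $p$th moment is a sum of at most $p^p=n^{o(1)}$ products of cumulants, and the assertion follows. □

**Proof of Proposition 7.** We start from a classical extremal measure of the moment problem [1, Chapter 2]. Let $\mathsf A$ be the symmetric tridiagonal matrix indexed by $0,\ldots,m$ with $\mathsf A_{i-1,i}=\sqrt i$, whose only nonzero diagonal entry is

$$\mathsf A_{mm}=x-\sqrt m\,H_{m-1}(x)/H_m(x)\in[0,x].$$

Consider its spectral measure at the coordinate vector with index $0$. A closed path from $0$ of length at most $2m$ cannot use the entry $\mathsf A_{mm}$. By (3), the first $2m$ moments of this measure are therefore Gaussian.

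The vector $(H_i(x))_{i\le m}$ is an eigenvector with eigenvalue $x$, so the mass at $x$ is at least $\varpi$. Also, $\|\mathsf A\|\le2x$. Let $\zeta$ have the symmetrized law. Considering $p\le2m$ and $p>2m$ separately gives $\|\zeta\|_p\le3\sqrt p\cosh\varphi$.

For a $D$-adic interval $I\subset[0,T)$ of length at least $D$, let $I'$ be the first of its $D$ equal parts. The vectors

$$h_I=\frac{\mathbf 1_{I'}-D^{-1}\mathbf 1_I}{\sqrt{|I'|(1-1/D)}}$$

are orthonormal, and $\sum_I|h_I(t)|\le4$. Let $w$ be the sum of $\sum_I\zeta_Ih_I$, with independent copies $\zeta_I$ of $\zeta$, and an independent standard Gaussian vector in the orthogonal complement. This is an $m$-block with the stated constant.

Consider the $b$ intervals $I\ni s$ for which $|I'|$ is a power of $D^2$ in $[2N,N']$. Call $I$ successful if $s\in(I')'$ and $|\zeta_I|=x$. The first condition prescribes two base-$D$ digits of $s$, and different intervals use disjoint pairs of digits. Hence some interval is successful with probability at least $1-e^{-b\varpi/D^2}$.

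Take the shortest successful $I$, and let $n=|I'\cap[s,T)|$. Then $n\ge(1-1/D)|I'|$, so $n\in[N,N']$ and

$$\langle\mathbf 1_{[s,s+n)},h_I\rangle\ge(1-1/D)\sqrt n.$$

Condition on $s$ and on the absolute values of all the coefficients $\zeta_{\cdot}$. The sign of $\zeta_I$ is then uniform and independent of the rest of $w_s+\cdots+w_{s+n-1}$, which is symmetric. With conditional probability at least $1/4$, we have $\zeta_I=x$ and the rest is nonnegative. □

Proposition 8 requires two lemmas. The first is the dual form of a restricted range inequality of Mhaskar–Saff type [11]; we include a direct proof.

**Lemma 12.** *For every $\eta>0$ there is $\tau>0$ with the following property. For all large $n$, there is a measurable function $g_n$ that vanishes outside $\Omega_n=\{z:z^2\le2n(1+\eta)\}$, satisfies $|g_n-1|\le e^{-\tau n}$ on $\Omega_n$, and obeys $\mathbb EP(Z)g_n(Z)=\mathbb EP(Z)$ for all polynomials $P$ of degree at most $n$.*

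**Proof.** The functions $\psi_i(z)=\pi^{-1/4}H_i(\sqrt2z)e^{-z^2/2}$ are orthonormal in $L^2(\mathbb R)$, and $|\psi_i|\le1$ by (4). Iterating (3) gives $\|z^k\psi_i\|_2\le(2(n+k))^{k/2}$ for $i\le n$. With $k=\lfloor\eta n/2\rfloor$ and $x^2=2n(1+\eta)$, the Cauchy–Schwarz inequality yields

$$\int_{|z|>x}|\psi_i|\,dz\le\sqrt{2x}\Big(\frac{1+\eta/2}{1+\eta}\Big)^{k/2}.$$

The function $f=Pe^{-z^2/2}$ equals $\sum_{i\le n}\langle f,\psi_i\rangle\psi_i$, and $|\langle f,\psi_i\rangle|\le\|f\|_1$. Hence, for some $\tau>0$ and all large $n$,

$$\mathbb E\big[|P(Z)|;Z\notin\Omega_n\big]\le e^{-\tau n}\,\mathbb E\big[|P(Z)|;Z\in\Omega_n\big].$$

By the Hahn–Banach theorem, the functional $P\mapsto\mathbb E[P(Z);Z\notin\Omega_n]$ is represented by a function on $\Omega_n$ bounded by $e^{-\tau n}$. We take this function as $g_n-1$ on $\Omega_n$. □

The next lemma imposes many overlapping constraints at once. The density is a weighted form of Smolyak's cubature construction [15]. Its positivity is proved by the induction familiar from the local lemma and from polymer models; see Scott and Sokal [14].

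**Lemma 13.** *Let $\eta>0$ and $b\ge1$. Let $\mathcal B$ be a family of nonempty subsets of a finite set $V$ that contains all singletons. Suppose that each member has at most $b$ points and each point lies in at most $b$ members. For $m\ge m_0(\eta,b)$, there is an $m$-white family $(\zeta_v)_{v\in V}$ with $\mathcal N(0,1)$ marginals such that*

$$\mathbb P\Big(\sum_{v\in B}\zeta_v^2\le2m(1+\eta)\ \text{ for all }B\in\mathcal B\Big)\ge1-m^{-2}.\tag{12}$$

**Proof.** *Construction.* Fix $\eta'>0$ and an integer $K$ with $(1+\eta')(1+b/K)<1+\eta$, and put $d=\lceil m/K\rceil$. Using Lemma 12 with $\eta'$, define

$$f_{-1}=0,\qquad f_k=g_{(k+1)d}\quad(0\le k<K),\qquad f_K=1,\qquad\Delta_k=f_k-f_{k-1}.$$

Then $\sum_{k=0}^K\Delta_k=1$, $\mathbb E\Delta_0(Z)=1$, and

$$\mathbb EZ^a\Delta_k(Z)=0\quad\text{for }k\ge1\text{ and }0\le a\le kd.\tag{13}$$

Given $\mathbf k\in\{0,\ldots,K\}^V$, call $B\in\mathcal B$ *heavy* if $\sum_{v\in B}k_v\ge K$. For heavy $B$, let $\chi_B(\mathbf k)$ be the reciprocal of the number of heavy members that meet $B$, including $B$ itself. Otherwise let $\chi_B(\mathbf k)=0$. Put $\chi=\sum_B\chi_B$ and, with $0^0=1$,

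$$F_\omega(z)=\sum_{\mathbf k}\omega^{\chi(\mathbf k)}\prod_{v\in V}\Delta_{k_v}(z_v),\qquad F=(1-m^{-2})F_0+m^{-2}F_{m^2}.$$

By (13), each $F_\omega$ has integral $1$ under the standard Gaussian measure on $\mathbb R^V$. We show below that $F_0$ and $F_{m^2}$ are nonnegative. Let $\zeta$ have density $F$ with respect to this measure.

*Moments and marginals.* If $\sum_vk_v<2K$, any two heavy sets meet, so $\chi(\mathbf k)\in\{0,1\}$. In either case, the coefficient of $\prod_v\Delta_{k_v}$ in $F$ equals $1$. Thus $F-1$ is a linear combination of products with $\sum_vk_v\ge2K$.

By (13), each such product is orthogonal to all monomials of total degree at most $2Kd$, and $2Kd\ge2m$. It also has at least two factors with $k_v\ge1$, so it does not affect any one-dimensional marginal.

*Support.* If $F_0(z)\ne0$, some $\mathbf k$ without heavy sets satisfies $z_v\in\Omega_{(k_v+1)d}$ for all $v$. For large $m$ and every $B\in\mathcal B$, it follows that

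$$\sum_{v\in B}z_v^2\le2d(1+\eta')(K+b)\le2m(1+\eta).$$

This gives (12).

*Positivity.* Fix $z$ and $\omega\in\{0,m^2\}$. Let $s_v$ be the least $k$ with $f_k(z_v)\ne0$. For large $m$,

$$\Delta_k(z_v)=0\ \ (k<s_v),\qquad\Delta_{s_v}(z_v)\ge\tfrac12,\qquad|\Delta_k(z_v)|\le2e^{-\tau d}\ \ (k>s_v).$$

If $\omega=0$ and $\mathbf s=(s_v)$ has a heavy set, so does every $\mathbf k\ge\mathbf s$, and $F_0(z)=0$. In all other cases the term $\mathbf k=\mathbf s$ is positive. Dividing $F_\omega(z)$ by this term gives $\sum_{E\subset V}y(E)$, where

$$y(E)=\sum_{\mathbf k}\ \prod_{B\in\mathcal B}\frac{\omega^{\chi_B(\mathbf k)}}{\omega^{\chi_B(\mathbf s)}}\ \prod_{v\in E}\frac{\Delta_{k_v}(z_v)}{\Delta_{s_v}(z_v)}.$$

Here the sum runs over those $\mathbf k$ with $k_v>s_v$ on $E$ and $k_v=s_v$ elsewhere.

The function $\chi_B$ depends only on the coordinates in the union $\tilde B$ of the members that meet $B$. Each $\tilde B$ has at most $b^3$ points, and each point lies in $\tilde B$ for at most $b^3$ members $B$. Join two points if they lie in a common $\tilde B$. The resulting graph has degree at most $g=b^6$.

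Each $\tilde B$ meets at most one connected component of $E$. Hence $y$ is multiplicative over these components. Furthermore,

$$|y(E)|\le\theta^{|E|},\qquad\theta=4Ke^{-\tau d}m^{2b^3}\to0\quad(m\to\infty).$$

Put $\Xi(U)=\sum_{E\subset U}y(E)$, so that $\Xi(\emptyset)=1$. We prove by induction on $|U|$ that $\Xi(U)\ge\frac12\Xi(U\setminus\{v\})>0$ for $v\in U$. Separating the component that contains $v$ gives

$$\Xi(U)=\Xi(U\setminus\{v\})+\sum_Cy(C)\,\Xi(U\setminus\bar C).$$

The sum is over connected $C\subset U$ containing $v$, and $\bar C$ consists of $C$ and its neighbours. By the induction hypothesis,

$$0<\Xi(U\setminus\bar C)\le2^{(g+1)|C|}\,\Xi(U\setminus\{v\}).$$

There are at most $g^{2n}$ such sets $C$ of size $n$. The induction therefore closes once $\sum_{n\ge1}(\theta g^22^{g+1})^n\le\frac12$, which holds for $m\ge m_0(\eta,b)$. Thus $\Xi(V)>0$. □

**Proof of Proposition 8.** Let $(h_v)_{v\in V}$ be the orthonormal Haar basis of $\mathbb R^T$, including the constant vector. Let $2^{i(v)}$ be the length of the support of $h_v$.

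For an interval $I$, put $u_v=\langle\mathbf 1_I,h_v\rangle/\sqrt{|I|}$. At most two of these coefficients are nonzero at each level, and

$$\sum_vu_v^2=1,\qquad|u_v|\le2^{-|i(v)-\log_2|I||/2}.$$

For an integer $R$, let $B(I)=\{v:u_v\ne0,\ |i(v)-\log_2|I||\le R\}$. Then $|B(I)|\le4R+2$ and $\sum_{v\notin B(I)}|u_v|\le14\cdot2^{-R/2}$.

If $v,v'\in B(I)$, their levels differ by at most $2R$ and their supports are within distance $2^{i(v)+R}$. The number of distinct sets $B(I)$ containing a given $v$ is therefore bounded in terms of $R$ alone.

Apply Lemma 13 to the nonempty sets $B(I)$ and the singletons. Let $w$ be $\sum_v\zeta_vh_v$ multiplied by an independent uniform sign. Since $\sum_v|h_v(t)|\le4$, this is an $m$-block with constant $4$. On the event in (12), every interval $I$ satisfies

$$|I|^{-1/2}\Big|\sum_{t\in I}w_t\Big|\le(1+14\cdot2^{-R/2})\sqrt{2m(1+\eta)}.$$

Choose $R$ so that $1+14\cdot2^{-R/2}\le\sqrt{1+\eta}$. □

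**Proof of Proposition 11.** Fix $\ell$ with $(\Lambda_+(\kappa_0)+3)\ell^{-1/4}\le\eta$. The constants $C$ and $M$ in Steps 1 and 2 may depend on $\ell,\kappa,\delta,A$, but not on $j_0$. Take $j_0$ so large that, for $j\ge j_0$,

$$m_j\ge3,\qquad2N_j'+2\cdot4^jT_j+\ell\le r_j.$$

This is possible by (7). We will enlarge $j_0$ twice more.

*Step 1: finitely dependent approximations.* Define $\xi^J$ and $U^J$ by replacing $W^{(j)}$, for every $j\ge J$, with an independent Gaussian white noise $\widetilde W^{(j)}$.

Then $\xi^J$ is the sum of $\sum_{j_0\le j<J}b_j*W^{(j)}$ and an independent Gaussian sequence with spectral density $1-\sum_{j_0\le j<J}\hat b_j^2$. For $J>j_0$, this density is a trigonometric polynomial of degree below $2N'_{J-1}$. Hence the past and future of $U^J$ are independent across any gap exceeding $r_{J-1}$. For $J=j_0$, they are independent across any gap of at least $\ell$.

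For even $p$, we have $\|(b_j*W^{(j)})_t\|_p\le2A\sqrt p$, and this norm is at most $\sqrt{p/N_j}$ if $p\le2m_j$. By (7), only $O(p)$ indices $j$ have $2m_j<p$. Therefore

$$\|G_t\|_p+\sum_{j\ge j_0}\big(\|(b_j*W^{(j)})_t\|_p+\|(b_j*\widetilde W^{(j)})_t\|_p\big)\le Cp^{3/2}.\tag{14}$$

In particular, $U^J_t\to U_t$ in every $L^p$, and $\xi$ is $3$-white.

*Step 2: covariances of products.* Let $f(y)$ be either $\frac13\sin y$ or $y-\sin y$, and let $F(U)=\prod_{i=1}^kf(U_{t_i})$. We use Lindeberg's replacement method. With $m=m_j$, write

$$U^{j+1}_{t_i}=B_i+E_i,\qquad U^j_{t_i}=B_i+\widetilde E_i,$$

where $E$ and $\widetilde E$ are the contributions of $W^{(j)}$ and $\widetilde W^{(j)}$. They are independent of $B$ and have the same joint moments up to order $2m$. Moreover,

$$\|E_i\|_{2m}=\|\widetilde E_i\|_{2m}\le\theta_j:=\ell^{1/4}\sqrt{2m/N_j}.$$

Expand at $B$ with a Taylor remainder of order $2m-1$. The polynomial terms have equal expectations, so Hölder's inequality gives

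$$|\mathbb EF(U^{j+1})-\mathbb EF(U^j)|\le\frac{2(k\theta_j)^{2m-1}}{(2m-1)!}\,\Pi\le2e^k\theta_j^{2m-1}\Pi.$$

Here $\Pi$ bounds the $L^{2m}$ norm of the supremum of the partial derivatives on either segment.

For the first function, we may take $\Pi=3^{-k}$. The second function and all its derivatives are bounded by $2+|y|$. In that case (14), together with $m^k\le k!\,e^m$ and $k^k\le k!\,e^k$, gives

$$\Pi\le(Cmk)^{2k}\le(Ce)^{2k}(k!)^4e^{2m}.$$

Now $2e^{2m_j}\theta_j^{2m_j-1}=N_j^{-(1+o(1))m_j}$. After enlarging $j_0$, the sum of these quantities over $j\ge J$ is at most $\epsilon_J$ for all $J\ge j_0$. Thus

$$|\mathbb EF(U)-\mathbb EF(U^J)|\le C_k\epsilon_J,$$

with $C_k=1$ for the first function and $C_k=M^k(k!)^4$ for the second. By (14), we may also assume that $\mathbb E|F(U)|$ and $\mathbb E|F(U^J)|$ are at most $C_k$.

Taking $J=J(r)$ and using Step 1, we obtain, for $r=t_1-s_u\ge\ell$,

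$$\Big|\operatorname{cov}\Big(\prod_{i\le u}f(U_{s_i}),\prod_{i\le v}f(U_{t_i})\Big)\Big|\le3C_{u+v}\,\tilde\rho(r).\tag{15}$$

Since $X_t^2=1$, products of the $X_t$ reduce to products over distinct indices. By conditional independence, their covariances across a gap $r\ge\ell$ have the form (15) with $f=\frac13\sin$. Across smaller gaps they are at most $1$ in absolute value. Hence $X\in\mathcal S(\tilde\rho)$. Finally, (7) and $r\le r_{J(r)}$ give $c_*(\tilde\rho)\ge\kappa_0$. This proves (a).

*Step 3: comparison of $X$ with $\xi$.* The sequence $Y_t=U_t-\sin U_t$ is centred by symmetry, and it belongs to $\mathcal C(\tilde\rho)$ by (14) and (15). We have $\mathbb EY_0^2\le\mathbb EU_0^6/36=\frac5{12}\ell^{-3/2}$. After enlarging $j_0$ again, its asymptotic variance is at most

$$\tfrac56\ell^{-1/2}+6C_2\sum_{j\ge j_0}r_j\epsilon_j\le1.$$

Put $R_t=X_t-\frac13\sin U_t$. Given the underlying noises, these variables are independent, centred and bounded, with variances in $[8/9,1]$. We can write

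$$3S_n-\ell^{1/4}S_n(\xi)=3S_n(R)-S_n(Y)+\beta_n-\beta_0,$$

where the boundary terms $\beta_n$ form a stationary square integrable sequence. They are $o(\sqrt n)$ almost surely and in $L^2$.

Taking $L^2$ norms gives $|3\sigma-\ell^{1/4}|\le4$, and so $|\sigma/\alpha-1|\le\eta$. Kolmogorov's LIL, applied conditionally to $R$, and Theorem 1, applied to $Y$, give

$$\limsup_{n\to\infty}\frac{|S_n/\alpha-S_n(\xi)|}{\sqrt{2nL_n}}\le(3+\Lambda_+(\kappa_0))\ell^{-1/4}\le\eta\quad\text{a.s.}\tag{16}$$

*Step 4: comparison of $\xi$ with $W^{(j)}$.* Up to order four, $\xi-W^{(j)}$ has the moments of a Gaussian sequence with spectral density

$$(1-\hat b_j^2)+(1-\hat b_j)^2=2(1-\hat a_{N_j})+2\hat a_{N_j'}.$$

Hence $D_n=S_n(\xi)-S_n(W^{(j)})$ satisfies

$$\mathbb ED_n^2\le2(n\wedge N_j)+2n^2/N_j',\qquad\mathbb ED_n^4=3(\mathbb ED_n^2)^2.$$

For $N_j\le2^q\le N_j'$, inequality (9) yields

$$2^{-q/2}\Big\|\max_{n\le2^q}|D_n|\Big\|_4\le C\big((N_j/2^q)^{1/4}+(2^q/N_j')^{1/2}\big).$$

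Summing over $q$ shows that $\max_{N_j\le n\le N_j'}|D_n|/\sqrt n$ is bounded in $L^4$, uniformly in $j$. By (7), $\sum_jL_{N_j}^{-2}<\infty$, so this maximum is $o(L_{N_j}^{1/2})$ almost surely. Together with (16), this proves (b). □
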